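# On the Limits of Every Policy Architecture in One-Dimensional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Luo and Ma built one-dimensional piecewise linear MDPs, one for each effective horizon $H$, in which shallow ReLU policies lose 8% of the optimal reward. Deeper networks solve their examples, and they asked whether other architectures can do better in general. We show that, if one-way functions exist, no architecture can. For every $\varepsilon>0$ there is a single deterministic MDP on an interval, with two actions, continuous piecewise linear dynamics and a uniform initial state, whose optimal reward is $\Omega(H^{1-\varepsilon})$, while every polynomial-size policy earns $O(H^{\varepsilon})$. The bound covers any depth, memory, and polynomial-time planning with the true model. We also identify the exact assumption needed: such an MDP exists if and only if deterministic planning is hard on average in *some* dimension.

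## 1 Introduction

A simple model of the environment need not come with a simple policy. Dong, Luo and Ma [5] showed this in a very restricted setting: one real state variable, two actions, deterministic dynamics with a constant number of linear pieces, and a uniform initial state. In their MDP $M_H$, a policy needs $\exp(\Omega(H))$ pieces to earn 92% of the optimal reward. This rules out ReLU networks of constant depth and polynomial width.

The obstruction is specific to that architecture. The optimal policy of $M_H$ reads one binary digit of the state, and equals $\mathbb I[\sin(2^{H+1}\pi s)>0]$ almost everywhere. One sine neuron computes it. So does a ReLU network of constant width and depth $O(H)$, by iterating a tent map [15]. The third open question of [5] asks whether other architectures or parameterizations approximate $Q$-functions better. Is there a compact parameterization that works for all one-dimensional MDPs with few pieces?

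We show that these MDPs already contain the full average-case difficulty of deterministic planning. Two features of the setting make this delicate. First, the state acts as a single stack of digits, and reading a digit destroys those above it. Second, a uniform initial state is almost never a well-formed encoding of a computation, and the agent may exploit any malformed one.

Our results are the following.

1. Assuming one-way functions, one fixed MDP has optimal reward $\Omega(H^{1-\varepsilon})$, while every efficient policy earns $O(H^\varepsilon)$ (Theorem 4.2).
2. Unconditionally, such an MDP exists exactly when some deterministic planning problem, of any dimension, forces an inverse-polynomial expected loss on small circuits (Theorem 4.2).
3. If the coefficients may depend on $H$, as in [5], the gap becomes $\Omega(H)$ against $O(H^\varepsilon)$ (Theorem 4.3).
4. Both gaps hold against polynomial-time planners that know the dynamics (Corollary 4.4). An assumption is needed even to rule out deep ReLU networks (Proposition 4.5).

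## 2 Related Work

**Comparisons with earlier lower bounds.**

- **One-dimensional MDPs.** The bound of [5] is unconditional. It counts linear pieces, gives the ratio $0.92$, and uses a different MDP for each horizon. Ours is conditional. It applies to all circuits, gives the ratio $O(H^{-1+2\varepsilon})$, and uses one MDP.
- **Factored and succinct MDPs.** Allender et al. [1] and Liberatore [10] show, under complexity assumptions, that compact models need not have compact value functions or policies.
- **Circuit complexity.** Zhu, Huang and Russell [17] separate models from optimal $Q$-functions for constant-depth circuits. Feng and Zhong [6] give models in $\mathsf{AC}^0$ whose optimal policies are $\mathsf{NP}$-complete to compute. Theirs is the closest earlier result that applies to all architectures. It concerns exact optimality at worst-case states, and both the state dimension and the model size grow with the instance.

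**Computation by dynamical systems.** Piecewise affine maps simulate Turing machines in dimension two [9]. Bazille et al. [2] prove that bounded-time reachability is $\mathsf{NP}$-complete from dimension two on. Like us, they keep the dynamics continuous with folds that complement digits. Storing a circuit family in the digits of a real coefficient is an idea of Siegelmann and Sontag [13], whose networks have many state variables. We have only one, so we use the coefficients as the wires themselves, and prevent interference with a Sidon-type set [3].

## 3 Preliminaries

**Scalar MDPs.** A *scalar MDP* has a compact interval of states and actions $\{0,1\}$. Its dynamics $f(\cdot,a)$ and its reward $r\in[0,1]$ are continuous and piecewise linear, with finitely many pieces and real coefficients. The initial state $s_0$ is uniform. For an integer $H\ge2$, let $\gamma=1-1/H$ and
$$\eta_H(\pi)=\mathbb E\sum_{t\ge0}\gamma^t r(s_t),\qquad \eta_H^\star=\sup_\pi\eta_H(\pi).$$
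Times $t\ge H^2$ contribute at most $He^{-H}$. The *bits* of a state are taken after rescaling the interval to $[0,1]$.

**Efficient policies.** A family $(\pi_H)$ is *efficient* if, for $t<H^2$, the action $a_t$ is given by either

- a randomized Boolean circuit of size $\mathrm{poly}(H)$, applied to $t$, the past actions, and the leading bits of $s_0,\dots,s_t$; or
- the sign of a ReLU network of any depth, applied to the exact state $s_t$, with $\mathrm{poly}(H)$ neurons and rational weights of $\mathrm{poly}(H)$ bits.

The circuit or network may depend arbitrarily on the MDP and on $H$. The first form includes every architecture that can be evaluated in polynomial time.

**Hard planning problems.** A *planning problem* is a family of $\mathrm{poly}(n)$-size circuits $R_n(\rho,\mathbf a)\in[0,1]$. Here $\rho$ is a uniform bit string, viewed as the initial state, and $R_n$ is the return of the action sequence $\mathbf a$. This includes deterministic MDPs of any dimension with polynomial-size models, polynomial horizon and uniform initial state. The problem is *hard* if there is $c$ such that every polynomial-size circuit family $(A_n)$ satisfies
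$$\mathbb E_\rho\Big[\max_{\mathbf a}R_n(\rho,\mathbf a)-R_n(\rho,A_n(\rho))\Big]\ge n^{-c}\quad\text{for all large }n.$$

**Puzzles.** A *puzzle* is a family of polynomial-size circuits $P_n(x,\omega)\in\{0,1\}$, with $x\in\{0,1\}^n$, such that for uniform $x$:

- a *solution*, meaning an $\omega$ with $P_n(x,\omega)=1$, exists with probability $1-o(1)$;
- every polynomial-size circuit family finds one with probability $n^{-\omega(1)}$.

Puzzles exist if and only if hard planning problems do, and they exist if one-way functions do (Lemma B.1). One-way functions are always taken to be secure against polynomial-size circuits.

## 4 Approximability by Arbitrary Architectures

### 4.1 An MDP that evaluates circuits

Let $K=2^{10}$ and $B=2^{24}$. We read states in base $B$. Each $d\in\{0,\dots,K-1\}$ splits uniquely into four fields,
$$d=128\,\iota+64\,c+16\,w+o,\qquad \iota\le7,\quad c\le1,\quad w\le3,\quad o\le15.$$
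We call them the *instruction*, the *flag*, the *wire field* and the *output field*. An *exit digit* has $\iota=7$ and $c=1$.

**Definition 4.1.** Fix $\alpha_{\rm prog},\alpha_{\rm wire},\alpha_{\rm out},\alpha_{\rm free}\in[0,1/16]$. For a non-exit digit $d<K$ and an action $a$, define $\theta_{d,a}$ as follows.

| $\iota$ | name | $\theta_{d,a}$ |
|---|---|---|
| 0 | | $a\,\mathbb I[d=0]\,\alpha_{\rm prog}$ |
| 1 | PASS | $c/B$ |
| 2 | OPEN | $a/B$ |
| 3 | INPUT | $c\,(1/B+a\,\alpha_{\rm wire})$ |
| 4 | NOR | $c\,(1/B+\mathbb I[w=0]\,\alpha_{\rm wire})$ |
| 5 | OUT | $c\,(1/B+\mathbb I[w\ge1]\,\alpha_{\rm out})$ |
| 6 | FREE | $c\,(1/B+a\,\alpha_{\rm free})$ |
| 7 | EXIT | $0$ |

Let $\Lambda(u)=\max\{0,\min\{u,\tfrac12-u\}\}$ and $Z(y)=\max\{0,1-\mathrm{dist}(By,4\mathbb Z+2)\}$. Put
$$F_a(s)=\min\Big\{\tfrac14,\ \min_{d\text{ non-exit}}\big(\theta_{d,a}+|Bs-d|\big)\Big\}+\sum_{d\text{ exit}}\Lambda(Bs-d).$$
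The MDP $M(\alpha)$ has state space $[-1,\frac54]$, reward $r(s)=\max\{0,s-\frac14\}$, and dynamics
$$f(s,a)=\begin{cases}s/B,& s<0\text{ and }a=0,\\ \frac14+Z(s-\frac14),& s\ge\frac14,\\ F_a(s),&\text{otherwise.}\end{cases}$$

Since $F_0(0)=0$, $F_a(\frac14)=\frac14$ and $Z(0)=0$, the dynamics is continuous. Each action has fewer than $B$ pieces, with slopes in $\{0,1/B,\pm B\}$. The state $\frac14$ is absorbing and has reward zero; we call it *dead*.

The state space has three regions.

**Shrinking.** On $[-1,0)$, action 0 divides the state by $B$. Action 1 *launches*: it moves $s$ to $\min\{\frac14,\alpha_{\rm prog}+B|s|\}$.

**Computing.** For an integer $0\le d<K$ and $0\le u\le\frac18$,
$$f\Big(\frac{d+u}B,a\Big)=\begin{cases}u+\theta_{d,a},&d\text{ non-exit},\\ \frac14+u,&d\text{ exit}.\end{cases}\tag{1}$$
Each $F_a$ has at most $2K$ non-constant pieces, all of slope $\pm B$. Its constant pieces lead to the dead state.

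**Collecting.** From a state $\frac14+y$ with $y\ge0$, actions have no effect. Call a digit *good* if it is $1$ or $2$ modulo $4$. Let $\mathrm{run}(y)$ be the number of leading good digits of $y$.

Suppose the expansion of $y$ does not terminate. If its first digit is good, $Z(y)$ is the fractional part of $By$ or of $-By$. Otherwise $Z(y)=0$. Negation replaces each digit $d$ by $B-1-d$, which preserves goodness. Hence the next $\mathrm{run}(y)$ rewards are each at least $1/B$, and the total reward is at most $\mathrm{run}(y)+1$.

### 4.2 The approximability of the optimal policy

**Theorem 4.2.** *The following are equivalent, and both hold if one-way functions exist.*

*(a) A hard planning problem exists.*

*(b) For every $\varepsilon\in(0,\frac12)$ there is a scalar MDP, independent of $H$, in which*
$$\eta_H^\star=\Omega(H^{1-\varepsilon})\qquad\text{and}\qquad \eta_H(\pi_H)=O(H^\varepsilon)\ \text{ for every efficient }(\pi_H).$$

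*The MDP can be taken of the form $M(\alpha)$. If one-way functions exist, it can be chosen so that the first $n$ digits of $\alpha$ are computable in time $\mathrm{poly}(n)$.*

**Theorem 4.3.** *Suppose a hard planning problem exists, and let $\varepsilon\in(0,\frac12)$. There are rational vectors $\alpha^{(H)}$ of $O(H)$ bits such that, in $M(\alpha^{(H)})$, we have $\eta_H^\star=\Omega(H)$ and $\eta_H(\pi_H)=O(H^\varepsilon)$ for every efficient $(\pi_H)$.*

*Proof sketch.* The agent shrinks $s_0$ and launches. This places the program $\alpha_{\rm prog}$ above the random digits of $s_0$. The dynamics then executes one digit per step.

A gate with value 1 adds $\alpha_{\rm wire}$ to the state. This number has a nonzero digit at the length of every wire, so the gate sends a signal along all wire lengths at once. The gates are spaced so that only the intended signals land on gates. The circuit checks a solution to a puzzle instance chosen by the agent, and adds that instance to the digits of $s_0$.

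Reward flows while the digits of the sum are good. The first $m$ of them are good only for an instance determined by $s_0$, which is uniformly random. The next $L-m$ digits, with $L\gg m$, can be corrected freely. An agent that solves the puzzle therefore earns $\Omega(L)$.

The agent can cheat by letting the random digits surface early, where they may imitate instructions. We show that this rarely lasts beyond $O(\log H)$ steps. It therefore creates only polynomially many scenarios, and in each of them a long run requires luck or a puzzle solution. Appendix A gives the full proofs. ∎

### 4.3 Approximability by model-based planning

In $M_H$, each step of lookahead halves the number of pieces that the $Q$-function needs in the construction of [5]. In our MDPs, no polynomial amount of search helps. The next statement is immediate, because the policies it describes are efficient.

**Corollary 4.4.** *The $O(H^\varepsilon)$ bounds hold for the greedy policy of any polynomial-size $Q$-network with weights of polynomial bit length. They also hold for any planner that runs in time $\mathrm{poly}(H)$ per step and queries such a network and the true dynamics to polynomial precision.*

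This includes the bootstrapping planner of [5] run with random shooting, the cross-entropy method or tree search on a polynomial budget.

Theorem 4.2 shows that our assumption is necessary for lower bounds against circuits. A lower bound against memoryless ReLU policies alone would still separate complexity classes.

**Proposition 4.5.** *If $\mathsf{NP}\subseteq\mathsf{P/poly}$, every scalar MDP has ReLU $Q$-networks of size and bit length $\mathrm{poly}(H)$ whose greedy policies lose $O(H^{-2})$ from every state.*

## 5 Discussion and Conclusion

One state variable and a bounded number of linear pieces do not make deterministic planning easier on average. Under a standard assumption, the gap between models and policies found in [5] can be made to survive every change of architecture. Our constants are large and our coefficients are designed, so the results say nothing about typical environments. Three questions remain.

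1. Can one fixed MDP have $\eta_H^\star=\Omega(H)$ while all efficient policies earn $o(H)$?
2. Can the fixed MDP of Theorem 4.2 have rational coefficients?
3. How few pieces suffice?

## A Omitted Proofs in Section 4

In Sections A.1–A.4, fix a puzzle $(P_n)$ and $\varepsilon\in(0,\frac12)$, and let $H$ be large. Only countably many non-constant affine functions of $s_0$ occur below. We discard the null set on which any of them has a terminating expansion.

### A.1 Choice of the coefficients

Let $C_m$ be a polynomial-size circuit that, on input $(x,\omega)$, outputs $x$ if $P_m(x,\omega)=1$ and $0^m$ otherwise. Build it from INPUT nodes, NOR nodes with one or two distinct predecessors, and $m$ OUT nodes with one predecessor and no successor. Number the nodes $1,\dots,G$ in topological order. Write $g_0,\dots,g_{m-1}$ for the OUT nodes.

Let $b_1<b_2<\cdots$ be the sequence of Lemma B.2. A sum of two or of three of its terms determines those terms as a multiset. Fix an integer $C$ with $16b_G\le m^C$ for all $m\ge2$, and a rational $\beta\in(0,\varepsilon/(4C)]$.

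Start from a large power of two $L_1$. Let $m_k$ be the least power of two that is at least $L_k^\beta$, and put $L_{k+1}=L_km_k^C$. If $L_1$ is large enough, then for all $k$,
$$m_k\ge8,\qquad m_{k+1}\ge4m_k,\qquad 4m_k\mid L_k,\qquad L_{k+1}\le2^CL_k^{1+C\beta}.$$

*Block $k$* consists of the positions in $[L_k,L_{k+1})$. Writing $m=m_k$ and $L=L_k$, set
$$p_g=4Lb_g,\qquad T=2p_G+2L+m.$$
Note that $T+L<L_{k+1}$. Place the following instructions:

- OPEN at $L$;
- the instruction of node $g$ of $C_m$ at $p_g$;
- FREE at $p_{g_i}+jm$, for $0\le i<m$ and $1\le j<L/m$;
- EXIT at $T-2$.

Every other position $n\ge1$ gets PASS. Let $\iota_n$ be the instruction at $n$. The *offsets* of block $k$ are
$$D_k=\{p_h-p_g:\ g\to h\text{ is a wire}\},\qquad E_k=\{T+i-p_{g_i}:\ 0\le i<m\}.$$
Both sets lie in $[2L_k,L_{k+1})$. The $i$-th offset of $E_k$ is congruent to $m+i$ modulo $L$. With $D=\bigcup_kD_k$ and $E=\bigcup_kE_k$, define
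$$\alpha_{\rm prog}=128\sum_{n\ge1}\iota_nB^{-n},\qquad\alpha_{\rm wire}=16\sum_{\delta\in D}B^{-\delta},\qquad\alpha_{\rm out}=\alpha_{\rm free}=2\sum_{\delta\in E}B^{-\delta}.$$
If $P_n$ can be constructed in polynomial time, so can the first $n$ digits of these numbers.

### A.2 The ideal run

The *ideal run* starts from the tape $d_n=128\iota_n$. At step $n$ it reads $d_n$ and stops if this is an exit digit. Otherwise it adds the $\delta$-th digit of $\theta_{d_n,a}$ to $d_{n+\delta}$, for all $\delta\ge1$, where $a$ is the current action.

Nothing is written until action 1 is played at an OPEN position. We then say that its block is *opened*.

**Lemma A.1.** *Suppose a block with parameters $m,L,T$ is opened. The following hold for all subsequent actions.*

*(i) No field overflows. The OUT nodes compute the output $v$ of $C_m$ on the actions played at the INPUT nodes. The run stops at $T-2$.*

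*(ii) Position $T-1$ holds $128$. The last node is read before step $T-2m$. From then on, position $T+i$ holds $128+2v_i$ for $0\le i<m$.*

*(iii) The FREE positions of the block correspond bijectively to $[T+m,T+L)$. Playing 1 instead of 0 at a FREE position adds 2 at the corresponding position and changes nothing else in $[T-1,T+L)$.*

*(iv) Any $m$ consecutive positions below $T$ contain a fixed set of $m/2$ positions whose digits are always divisible by 4.*

*Proof.* Let the block be $k$. Call an offset *earlier*, *own* or *later* according to its block. We count all writes that the positions of block $k$ could make.

*Wire field.* These writes land at $p_g+\delta$ with $\delta\in D$.

An earlier offset lies in $(0,L)$. The sum is then not a multiple of $L$, and it determines $(g,\delta)$. A later offset is a multiple of $L_{k+1}$. The sum then exceeds $L_{k+1}$ and again determines $(g,\delta)$. Neither kind lands on a node of block $k$.

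An own offset comes from a wire $g'\to h$. It gives $p_g+p_h-p_{g'}$, a multiple of $L$ below $2p_G$. So the three kinds land on disjoint sets. If this sum equals some $p_{h'}$, then $\{g,h\}=\{g',h'\}$. Since $h\ne g'$, we get $g=g'$ and $h=h'$. Thus the writes that land on a node are exactly those along its incoming wires. For any other position, $g'\notin\{g,h\}$. Uniqueness of triple sums then shows that the position determines $g'$ and $\{g,h\}$.

Hence every position receives at most two wire writes, and $[T-1,T+L)$ receives none.

*Output field.* These writes land at $\sigma+\delta$, where $\delta\in E$ and $\sigma=p_{g_i}+jm$ with $0\le j<L/m$. Every source $\sigma$ is a multiple of $m$ below $p_G+L$.

Later offsets exceed $L_{k+1}$ and differ pairwise by at least $L_{k+1}$. They contribute at most one write per position, and none inside the block.

Own offsets are distinct modulo $m$, so they also contribute at most one write per position. The $i'$-th one sends $\sigma$ to
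$$T+i'+jm+4L(b_{g_i}-b_{g_{i'}}).\tag{2}$$
For $i=i'$, these positions cover $[T,T+L)$ exactly once. For $i\ne i'$, they avoid $[T-3L,T+4L)$.

Earlier offsets land below $p_G+2L<T-1$. We claim that at most two of them lie in any residue class modulo $m$, so that they contribute at most two writes per position.

Suppose $\delta\in E_q$ and $\delta'\in E_{q'}$ are distinct and congruent modulo $m$, with $q\le q'<k$. They are then congruent modulo $2m_{q'}$. The elements of $E_{q'}$ have distinct residues in $[m_{q'},2m_{q'})$, so $q<q'$. If $L_q>m_{q'}$, then $2m_{q'}$ divides $L_q$, and $\delta$ has residue below $2m_q\le m_{q'}$. If $L_{q+1}\le m_{q'}$, then $\delta<m_{q'}$. Both are impossible. So $L_q\le m_{q'}<L_{q+1}$, and $q'$ determines $q$. Taking $q'$ maximal within the class proves the claim.

Thus $w\le2$ and $o\le8$ everywhere. The flag moves one position per step until it reaches EXIT, and no instruction reads the output field. Statements (i)–(iii) follow by induction along the run.

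For (iv), only output writes change a digit modulo 4. There are $\sum_{q<k}m_q\le m/3$ earlier offsets, and each reaches at most one position of the window. For fixed $i\ne i'$, the positions (2) lie in one residue class modulo $m$ and in one interval of length $L$. The intervals for different pairs are at least $3L$ apart, by uniqueness of pair sums. So own offsets reach at most one position of the window. Finally, $m/3+1\le m/2$. ∎

Let $X_p=\sum_{n>p}d_nB^{p-n}$, with the tape taken after $p$ ideal steps. Its digits are below $K$, so $X_p<K/B$.

Suppose $s_0<0$ and the agent launches at time $t_0$. Put $z=B^{1-t_0}|s_0|$. By (1) and induction, the state $p$ steps after the launch step is
$$X_p+B^pz,\tag{3}$$
provided $B^pz\le\frac1{16}$ and no exit digit has been read. If $B^pz\le\frac1{16}$ and step $p$ reads the exit digit, the state is $\frac14+X_p+B^pz$.

We also need a fact about addition. Exactly one of the integers $d$ and $d+2$ is good. Fix digits $\mathbf u\in\{0,\dots,B-1\}^m$ and an incoming carry $\chi\in\{0,1\}$. Working from right to left, there is a unique $v\in\{0,1\}^m$ such that adding the digits $128+2v_i$ to $\mathbf u$ produces $m$ good digits. Call it $Y(\mathbf u,\chi)$.

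Given the digits to the right of $u_i$, each value of $v_i$ arises from exactly half of the values of $u_i$. So $Y(\mathbf u,\chi)$ is uniform when $\mathbf u$ is. For the same reason, one can efficiently sample $\mathbf u$ conditioned on the value of $Y(\mathbf u,\chi)$.

### A.3 The optimal reward

**Lemma A.2.** $\eta_H^\star=\Omega(H^{1-\varepsilon})$.

*Proof.* Take the largest $k$ with $L_{k+1}\le H$. Since $H<L_{k+2}=O(L_k^{(1+C\beta)^2})$, we have $L=L_k=\Omega(H^{1-2C\beta})$.

Name the digits of $|s_0|$ as $u_{T-1},u_T,\dots$. With probability at least an absolute constant,
$$s_0<0,\qquad u_{T-1}=1,\qquad u_{T+m}<B-K,\qquad u_{T+L}<B-K.$$
Conditioned on this event, $x=Y((u_T,\dots,u_{T+m-1}),0)$ is uniform. It therefore has a solution $\omega$ with probability $1-o(1)$.

Launch at time $T-1$, open block $k$, and play $(x,\omega)$ at the INPUT nodes. Since $B^{T-2}z=|s_0|<2/B$, the state at time $2T-2$ is $\frac14+y$, where $y=X_{T-2}+|s_0|$.

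In this sum no carry leaves position $T+m$ or $T+L$. By Lemma A.1(ii), the digits in $[T,T+m)$ are good. The digit at $T-1$ is 129 or 130, which is also good. By (iii), we can choose the FREE actions, going through their target positions from right to left, to make every digit in $[T+m,T+L)$ good.

So $\mathrm{run}(y)\ge L$, and the reward is at least $\gamma^{2T+L}L/B$. This is $\Omega(L)$, because $2T+L=O(H)$. ∎

### A.4 The reward of efficient policies

An *open-loop circuit* maps the leading bits of $s_0$ to the first $H^2$ actions.

**Lemma A.3.** *In $M(\alpha)$, every efficient policy is matched, up to an additive 1, by a deterministic open-loop circuit of size $\mathrm{poly}(H)$.*

*Proof.* Fix the policy's best random bits. Actions matter only while $s_t<\frac14$. For $t<H^2$, each such $s_t$ is one of $2^{O(H^2)}$ affine functions of $s_0$, all with slope at least $B^{-H^2}$ in absolute value.

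The truncation of a state, or the sign of the ReLU network, changes at no more than $2^{\mathrm{poly}(H)}$ points. So there is $N=\mathrm{poly}(H)$ such that, with probability at least $1-H^{-2}$, all these affine functions stay at distance $2^{-N}$ from all these points.

The dynamics is $B$-Lipschitz in the state and 1-Lipschitz in each coefficient. A simulation with $\mathrm{poly}(H)$ bits of precision therefore reproduces the relevant actions. The loss is at most $H^{-1}+He^{-H}\le1$. ∎

**Lemma A.4.** *Every polynomial-size open-loop circuit earns $O(H^\varepsilon)$.*

*Proof.* Say the agent *wins* if it first enters $[\frac14,\frac54]$ before time $H^2$, at a state $\frac14+y$ with $\mathrm{run}(y)\ge2H^\varepsilon$. The return never exceeds $H$, so it suffices to show that the agent wins with probability $O(1/H)$.

**Step 1: a reference state.** Suppose $s_0<0$ and the agent wins. Let $p\ge0$ be least such that $B^{p+1}z>\frac1{16}$ or the next ideal digit is an exit digit. The state after step $p$ is given by (3). For $p=0$, this holds because the launch did not lead to the dead state. If a block has been opened, then $p\le T-3$.

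Suppose $B^pz<B^{-3}$. Then the next step exits, with $y=X_{T-2}+B^{p+1}z$. The first digit of $y$ is 128, so $\mathrm{run}(y)=0$, a contradiction.

Hence a winning trajectory passes through a *reference state*
$$X+B^j|s_0|,\qquad X=X_p,\quad j=p+1-t_0,\quad -3\le j\le H^2.$$
If $s_0\ge0$, take $s_0$ itself as the reference state, with $X=0$, $p=j=0$ and no block opened.

**Step 2: the trajectory soon leaves $[0,\frac14)$.** Let $\ell_0=\lceil\log_2H\rceil$. Suppose the next $\ell_0$ steps all use non-constant pieces of $F_0$ or $F_1$.

There are at most $(4K)^{\ell_0}$ sequences of such pieces. Each confines the reference state to an interval of length $B^{-\ell_0}$. Whatever the agent has done, the digits of $X$ are below $K$, so $X$ lies in one of $K^{\ell_0}$ fixed intervals of length $B^{-\ell_0}$. Therefore $B^j|s_0|$ lies in a fixed set of measure at most
$$2(4K^2/B)^{\ell_0}\le2H^{-2}.$$
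The density of $B^j|s_0|$ is at most $B^{-j}$. Summing over $j\ge-3$, the probability of this event is $O(H^{-2})$.

Every other winning trajectory reaches $\frac14+y$ through $\ell<\ell_0$ non-constant pieces. Its *type* consists of this sequence of pieces, the sign of $s_0$, the numbers $p$ and $j$, and the block opened by step $p$, if any. There are $H^{O(1)}$ types. It remains to bound the probability of winning with each type by $H^{-\omega(1)}$, uniformly.

Fix a type. Then $y=\pm B^\ell(X+B^j|s_0|+\tau)$, where $\tau$ and the sign depend only on the type. Let
$$U=(B^j|s_0|+\tau)\bmod1.$$
Since $j\ge-3$, the density of $U$ is bounded by an absolute constant. Index the digits $u_n$ of $U$ by $n=p+1,p+2,\dots$, like those of $X$. Winning means that $(U+X)\bmod1$ has at least $2H^\varepsilon$ consecutive good digits starting at position $p+\ell+1$.

**Step 3: no block, or a small block.** Suppose no block is opened, or the opened block has $L_{k+1}\le H^\varepsilon$. Then $X$ takes at most $2^{H^\varepsilon}$ values. Each value wins with probability $O(2^{-2H^\varepsilon})$, so a union bound suffices.

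For any other block, $L_k\le H^2$ and $H^\varepsilon<L_{k+1}\le m^{C+1/\beta}$. Hence
$$H^{\Omega(1)}\le m\le H^\varepsilon.\tag{4}$$
In particular $\ell_0<m$, and winning requires $2m$ good digits.

**Step 4: an early exit.** Suppose $p+\ell+m<T$. By Lemma A.1(iv), the $m$ positions starting at $p+\ell+1$ include $m/2$ fixed positions $n$ with $4\mid d_n$.

A carry into $n$ requires $u_{n+1}\ge B-K$. So the digit of the sum at $n$ can be good only if $u_n$ is good or $u_{n+1}\ge B-K$. For uniform $U$, this has probability at most $3/4$, independently for non-adjacent $n$. The probability of winning is therefore $O((3/4)^{m/4})$.

**Step 5: a late exit solves the puzzle.** Suppose $p+\ell+m\ge T$. Then $p>T-2m$. By Lemma A.1(ii), position $T+i$ of $X$ holds $128+2v_i$, where $v$ is the output of $C_m$. Since $p\le T-3$, the good digits cover $[T+\ell_0,T+m)$.

Let $\mathbf u=(u_T,\dots,u_{T+m-1})$, and let $\chi$ be the carry into position $T+m-1$. Because $Y$ is determined from right to left,
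$$v=Y(\mathbf u,\chi)\oplus e\tag{5}$$
for some $e$ supported on the first $\ell_0$ coordinates. There are at most $4H$ pairs $(\chi,e)$, so we may fix one.

The right side of (5) equals $0^m$ with probability $O(2^{-m})$. Let $\zeta$ be the probability that the type occurs and (5) holds with $v\ne0^m$. On that event, the actions at the INPUT nodes contain a solution for $v$.

Now solve a uniform instance $x\in\{0,1\}^m$ as follows.

1. Sample $\mathbf u$ conditioned on $Y(\mathbf u,\chi)=x\oplus e$. Sample the other digits of $U$ uniformly. Then $U$ is uniform.
2. Choose $s_0\in[-1,0)$ uniformly among the solutions of $B^j|s_0|+\tau\equiv U\pmod1$. Give up if there is none.
3. Run the open-loop circuit on $s_0$. Read $\omega$ from its actions at the times $t_0+p_g$ of the INPUT nodes, where $t_0=p+1-j$.

The resulting $s_0$ has density $\min\{1,B^j\}\ge B^{-3}$ on $[-1,0)$, and $x$ is the right side of (5) for this $s_0$. So the procedure succeeds with probability at least $B^{-3}\zeta$.

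The circuit reads only polynomially many bits of $s_0$. Working with $\mathrm{poly}(H)$ digits of $U$ and $\tau$ changes those bits with probability $O(2^{-H})$. After fixing its random choices, the procedure is a circuit of size $\mathrm{poly}(H)$, which is $\mathrm{poly}(m)$ by (4).

The size bound does not depend on the type or on $(\chi,e)$. Apply the hardness of the puzzle to the best circuit of that size. This gives $\zeta=H^{-\omega(1)}$ uniformly. ∎

### A.5 Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* By Lemma B.1, either (a) or a one-way function yields a puzzle. In the second case its circuits can be constructed in polynomial time. Lemmas A.2–A.4 then give (b).

Conversely, assume (b) with $\varepsilon=\frac14$. Let $\rho$ consist of polynomially many bits of $s_0$. Let $R_H(\rho,\mathbf a)$ be the discounted return of $\mathbf a\in\{0,1\}^{H^2}$, divided by $H$ and computed to within $2^{-H}$. The model is Lipschitz, so a polynomial-size circuit does this. Any polynomial-size circuit that chooses $\mathbf a$ from $\rho$ is an efficient policy. It therefore loses $\Omega(H^{-1/4})$ in $R_H$, which proves (a). ∎

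*Proof of Theorem 4.3.* Use a single block. Let $m$ be the least power of two that is at least $H^\beta$, and set
$$p_g=4mb_g=o(H),\qquad T=3H,\qquad L=H+m.$$
Place OPEN at $m$, the nodes at $p_g$, FREE on $[H,2H)$, EXIT at $T-2$, and PASS elsewhere. Define $\alpha_{\rm prog}$, $\alpha_{\rm wire}$ and $\alpha_{\rm out}$ as before, and let $\alpha_{\rm free}=2B^{-(2H+m)}$. All four are rationals of $O(H)$ bits.

The wire analysis of Lemma A.1 applies with only own offsets. The FREE position $H+n$ makes a single output write, at $T+m+n$. Node $g_i$ writes to $T+i$, and to $T+i'+4m(b_{g_i}-b_{g_{i'}})$ for each $i'\ne i$. The latter positions avoid $[T-3m,T+4m)$ and are pairwise more than $3m$ apart. So Lemma A.1(i)–(iv) hold for this block.

The strategy of Lemma A.2 earns $\Omega(L)=\Omega(H)$. The block satisfies (4), so the proofs of Lemmas A.3 and A.4 apply, with Step 3 needed only when no block is opened. ∎

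### A.6 Proof of Proposition 4.5

Rescale the states to $[\frac14,\frac34]$, and extend $Q^\star(\cdot,a)$ continuously to $[0,1]$ by constants. The optimal return over the first $H^2$ steps is within $He^{-H}$ of $Q^\star$ and is $2^{O(H^2)}$-Lipschitz. So for large $H$ and some $N=\mathrm{poly}(H)$, $Q^\star$ varies by at most $H^{-3}$ over distances up to $2^{1-N}$.

Given rounded coefficients and a rounded state, deciding whether some action sequence has simulated return above a threshold is in $\mathsf{NP}$. By the hypothesis and binary search, a polynomial-size circuit approximates $Q^\star$ to within $H^{-3}$ on the grid $2^{-N}\mathbb Z$.

Starting from $x=s$, repeat $N$ times: set $b=\min\{1,\max\{0,2^{N+3}(x-\frac12)\}\}$ and replace $x$ by $2x-b$. This ReLU network extracts the first $N$ binary digits of $s$, unless $s$ is within $2^{-N-3}$ of the grid. ReLU units then simulate the circuit exactly.

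Following [11], take the median of the outputs at $s$ and $s\pm2^{-N}/3$. At most one of these three points is too close to the grid. The median therefore gives a network $Q$ with $\|Q-Q^\star\|_\infty\le2H^{-3}$. Its greedy policy loses at most $2H\|Q-Q^\star\|_\infty$ from every state [14]. ∎

## B Technical Lemmas

The first lemma uses the standard direct-product argument [16, 7]. See [4] for related constructions of hard problems that almost always have solutions.

**Lemma B.1.** *A puzzle exists if and only if a hard planning problem exists. If one-way functions exist, there is a puzzle whose circuits can be constructed in polynomial time.*

*Proof.* Instances of length $\mathrm{poly}(n)$ suffice, since we can reindex and ignore surplus bits. A puzzle is itself a hard planning problem.

Conversely, let $(R_n)$ be hard with gap $\Delta=n^{-c}$. Put $V=\mathbb E\max_{\mathbf a}R_n(\rho,\mathbf a)$ and $t=n\lceil\Delta^{-2}\rceil$. Hard-wire a rational $\lambda\in[V-\Delta/3,V-\Delta/4]$. An instance is $(\rho_1,\dots,\rho_t)$. A solution is $(\mathbf a_1,\dots,\mathbf a_t)$ with average return at least $\lambda$. By Hoeffding's inequality, a solution exists with probability at least $1-e^{-n/8}$.

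Suppose polynomial-size circuits find a solution with probability at least $\zeta=n^{-c'}$, for infinitely many $n$. Given $\rho$, insert it at a random index among fresh strings and run the circuit. Let $\Xi(\rho)$ be the return obtained at that index. Let $q(\rho)$ be the largest number with
$$\Pr[\Xi(\rho)\ge q(\rho)]\ge\zeta/(2t).$$
Then $\Pr[\Xi(\rho)>q(\rho)]<\zeta/(2t)$. So on a uniform instance, the probability that some index $i$ has return above $q(\rho_i)$ is at most $\zeta/2$.

Hence $\frac1t\sum_iq(\rho_i)\ge\lambda$ with probability at least $\zeta/2$. For large $n$, Hoeffding's inequality forces $\mathbb E\,q\ge V-\Delta/2$.

Now repeat the insertion $\lceil2tn/\zeta\rceil$ times and keep the best action sequence. Its return is at least $q(\rho)$ with probability at least $1-e^{-n}$. Fixing the random choices gives a polynomial-size circuit with expected loss at most $\Delta/2+e^{-n}<\Delta$. This contradicts hardness.

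For the last claim we use the theorem that one-way functions imply universal one-way hash functions [12, 8]. It gives polynomial-time computable functions $h_\kappa$, indexed by a uniform string $\kappa$, that shorten their input by one bit. Given uniform $(\kappa,u)$, polynomial-size circuits find $u'\ne u$ with $h_\kappa(u')=h_\kappa(u)$ only with negligible probability.

At least half of all $u$ have such a partner. Let an instance consist of $n$ independent pairs $(\kappa,u)$, and let a solution be a partner for any one of them. A solution exists with probability at least $1-2^{-n}$. A union bound over the $n$ pairs gives hardness. ∎

**Lemma B.2.** *There are positive integers $b_1<b_2<\cdots$, with $b_n=O(n^5)$ and computable in time $\mathrm{poly}(n)$, such that every sum of three terms determines their multiset. The same then holds for sums of two terms.*

*Proof.* Choose each term to be the least new positive integer that preserves the property. Given $n$ terms, a candidate $x$ fails only if, for some $i\in\{1,2,3\}$, the number $ix$ equals a sum of three old terms minus a sum of $3-i$ old terms. To see this, cancel any copies of $x$ common to both sides of a violating relation, and pad both sides with $b_1$.

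At most $3n^5$ candidates fail, and a candidate that fails once fails forever. This gives the bound and the monotonicity. The statement for two terms follows by adding $b_1$ to both sides. ∎
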